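# Hypothesis Boosting under Convex Restrictions

Claude

*Autonomous unpublished manuscript*

This paper studies the Hypothesis Boosting Problem when the weak learner is guaranteed to work only on a restricted family $R$ of distributions. Kearns [K88] posed the unrestricted problem, and Schapire [S90] solved it. Kearns also showed that a restriction can make boosting fail: if every permitted distribution gives one percent of its weight to some easy points, a weak learner need learn nothing else. He left open which distributions a proof of boosting really needs. He also asked whether achievable accuracies form a hierarchy.

We treat both questions for every *convex* restriction, that is, every $R$ closed under mixtures. Informally, call a set *blocked* if no permitted distribution can concentrate on it, and let $\alpha$ be the largest probability of a blocked set under the target distribution. There are three main results.

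- With unlimited time and a known target distribution, boosting reaches error $2\alpha/3$ from polynomially many examples. If the target distribution has no heavy points, it cannot in general beat $\alpha/2$. Neither constant can be improved.
- Assume one-way functions, and let learners be polynomial-size circuits. Then weak learning implies strong learning if and only if every efficiently recognizable blocked set is negligible, apart from points heavy enough to memorize. So for convex restrictions, Kearns's easy region is the only obstruction.
- If learning parities with noise is hard at every constant noise rate, then the first result has no efficient version. The value of $\alpha$ can be an arbitrarily small constant while error $1/5$ remains out of efficient reach.

We do not characterize non-convex restrictions, and we show that our criterion fails for them.

The closest earlier work concerns one particular convex family, the *smooth* distributions, whose density with respect to the target distribution is bounded. Impagliazzo's hard-core lemma [I95], read as a boosting theorem [KS03], shows that these suffice for boosting. Holenstein [H05] found the exact accuracy they yield, and Blanc, Hayderi, Koch and Tan [BHKT24] found the sample overhead up to logarithmic factors. A general convex restriction need not contain any of the distributions that these boosters construct. Other work avoids reweighting by asking more of the weak learner: that it handle exclusive-ors of concepts [BL93], or that it be agnostic [KK09, F10]. Hierarchies arising from the loss function, rather than from the distributions, are studied in [B+25].

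We begin with definitions. The domain $X$ is finite, and concepts and hypotheses take values $\pm1$. We use a single example oracle, which returns $(x,c(x))$. A *restriction* is a nonempty set $R$ of distributions on $X$.

An algorithm $W$ is an *$(m,\gamma)$-weak learner for $C$ under $R$* if, for every $c\in C$ and $\mu\in R$, given $m$ examples from $\mu$ it outputs $h$ with
$$\mathbf E[c(x)h(x)]\ge\gamma .$$
The expectation is over the examples, the coins of $W$, and a fresh $x\sim\mu$. Such a learner attains correlation $\gamma/2$ with probability at least $\gamma/2$. By repeating and testing, this definition is therefore polynomially equivalent to the usual high-probability one.

If $\nu$ is within variation distance $\zeta$ of a member of $R$, then the expected correlation of $W$ under $\nu$ is at least
$$\gamma-2(m+1)\zeta. \tag{1}$$
In particular, we may always take $R$ to be closed.

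For $\eta>0$, a set $A\subseteq X$ is *$\eta$-blocked* if $\mu(X\setminus A)\ge\eta$ for every $\mu\in R$. Given a target distribution $D$, let
$$\alpha_\eta=\max\{D(A): A\text{ is $\eta$-blocked}\}.$$

Our first theorem ignores computation time. It uses the minimax theorem in the manner of Nisan's proof of the hard-core lemma (see [I95]). It then learns by selecting from a random cover, as in [BI91, HKLM22].

**Theorem 1.** Let $R$ be convex, and let $C$ have an $(m,\gamma)$-weak learner under $R$. Put $\eta=\gamma/(16(m+1))$. For every distribution $D$ and all $0<\epsilon,\delta<1$, there is a learner that, with probability at least $1-\delta$, has error at most
$$\tfrac23\,\alpha_\eta+\epsilon$$
under $D$. It uses a number of examples polynomial in $m$, $1/\gamma$, $1/\epsilon$ and $\log(1/\delta)$. It may depend on $C$, $R$ and $D$, and its running time is unrestricted.

**Proof:** Write $\alpha=\alpha_\eta$. It suffices to reach error $\frac23\alpha+3\epsilon$ for $\epsilon\le1/4$. If $\alpha+\epsilon\ge1$, the better constant hypothesis is good enough, so assume $\alpha+\epsilon<1$.

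Let $L=2/(\epsilon\eta)$. Let $K$ be the set of distributions $\nu$ that satisfy $\nu\le LD$ pointwise and lie within distance $3\eta$ of $R$. This set is convex and compact. By (1), $W$ has expected correlation at least $\gamma/2$ under each of its members.

*We first show that if $D(A)>\alpha+\epsilon$, then some $\nu\in K$ has $\nu(X\setminus A)\le3\eta$.* Consider the game in which the minimizer chooses $\mu\in R$, the maximizer chooses $\psi:X\to[0,1]$, and the payoff is
$$\mu(X\setminus A)+\mathbf E_\mu\psi-L\,\mathbf E_D\psi .$$
Fix $\psi$. If $L\,\mathbf E_D\psi\ge2$, the payoff is never positive. Otherwise $D\{\psi>\eta\}\le\epsilon$, so $A\cap\{\psi\le\eta\}$ has probability greater than $\alpha$ and is not $\eta$-blocked. Some $\mu\in R$ gives its complement weight less than $\eta$, and this $\mu$ holds the payoff to $3\eta$.

By the minimax theorem, a single $\mu\in R$ holds the payoff to $3\eta$ for every $\psi$. That is,
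$$\mu(X\setminus A)+\sum_x\max\{0,\mu(x)-LD(x)\}\le3\eta .$$
Move the excess weight counted by the sum to points where $\mu<LD$. There is room because $L\ge1$. The result is the required $\nu$. Taking $A=X$ also shows that $K$ is nonempty.

*Next we divide $C$ into cells.* For $g:X\to[-1,1]$, let
$$C_g=\{c\in C:\ \mathbf E_\nu[cg]\ge\gamma/4\text{ for all }\nu\in K\}.$$
Let $Q$ be the distribution of the output of $W$ on $m$ points drawn from $D$ and labeled by fair coins. Put $T=\lceil32L/\gamma^2\rceil$, and let $g$ be the average of $T$ independent draws from $Q$. We claim that for each $c\in C$,
$$\Pr[c\in C_g]\ge\tfrac12(2L)^{-mT}. \tag{2}$$

For $\nu\in K$, let $P_\nu$ be the distribution of the output of $W$ on examples of $c$ drawn from $\nu$. Then $P_\nu\le(2L)^mQ$. Against each $\nu\in K$, the strategy $P_\nu$ earns correlation at least $\gamma/2$. By the minimax theorem, some mixture $P$ of the $P_\nu$ earns at least $\gamma/2$ against every member of $K$. This mixture also satisfies $P\le(2L)^mQ$.

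Let $\bar g$ be the mean of a hypothesis drawn from $P$, and let $g$ be the average of $T$ draws from $P$. With probability at least $1/2$ we have $\mathbf E_D(g-\bar g)^2\le2/T$. In that event, every $\nu\in K$ satisfies
$$\mathbf E_\nu|g-\bar g|\le\sqrt{2L/T}\le\gamma/4,$$
so $c\in C_g$. Drawing from $Q$ instead of $P$ reduces the probability of this event by a factor of at most $(2L)^{mT}$. This proves (2).

*Within a cell, no examples are needed.* The constant $2/3$ comes from considering two concepts at once. For $c,c'\in C_g$, let
$$A(c,c')=\{x: c(x)g(x)\le0\ \text{ or }\ c'(x)g(x)\le0\}.$$
On this set $(c+c')g\le0$. If its probability under $D$ exceeded $\alpha+\epsilon$, the first step would give $\nu\in K$ with
$$\mathbf E_\nu[(c+c')g/2]\le3\eta<\gamma/4,$$
contrary to the definition of $C_g$. Hence $D(A(c,c'))\le\alpha+\epsilon$.

Take any prior on $C_g$, and let $e(x)$ be the prior probability that $c(x)g(x)\le0$. Predict at each $x$ the label that is more likely under the prior. The probability of a mistake at $x$ is at most $e(x)$, and also at most $1/2$. For $0\le e\le1$,
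$$\min\{e,\tfrac12\}\le\tfrac23(2e-e^2).$$
Moreover, $2e(x)-e(x)^2$ is the probability that $x\in A(c,c')$ for independent $c,c'$ from the prior. The expected error of our prediction is therefore at most $b=\frac23(\alpha+\epsilon)$.

A third use of the minimax theorem gives a distribution $H_g$ on hypotheses whose expected error is at most $b$ for every $c\in C_g$. By Markov's inequality, a draw from $H_g$ has error at most $b+\epsilon$ with probability at least $\epsilon/2$.

*Finally we describe the learner.* A trial draws $g$ as in (2) and then draws a hypothesis from $H_g$, or any hypothesis if $C_g$ is empty. Each trial yields error at most $b+\epsilon$ with probability at least $\frac\epsilon4(2L)^{-mT}$. Run
$$M=\lceil(4/\epsilon)(2L)^{mT}\ln(2/\delta)\rceil$$
trials, and output the candidate that does best on $O(\epsilon^{-2}\log(M/\delta))$ examples. By Hoeffding's inequality, its error is at most $b+2\epsilon$ with probability at least $1-\delta$. The sample size is polynomial because $\log M$ is. ♠

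One might expect the right constant to be $1/2$, since a learner can guess on a blocked set. That is indeed a general lower bound, but it cannot always be reached.

**Theorem 2.**

(a) Let $R$ be any restriction, and let $D$ give every point probability at most $\beta$. For $0<\eta\le1$, there is a class with a $(0,\eta)$-weak learner under $R$ such that every learner using $N$ examples from $D$ has expected error at least $(\alpha_\eta-N\beta)/2$ on some concept.

(b) For every $0<\Delta<1$ and every $N$, there are a convex $R$, a distribution $D\in R$, and a class with a $(0,\Delta^2/8)$-weak learner under $R$, with the following properties. We have $\alpha_\eta\le3/4$ for all $\eta>0$, yet every learner using $N$ examples from $D$ has expected error at least $\frac12-\Delta$ on some concept.

**Proof:** For (a), choose an $\eta$-blocked set $A$ with $D(A)=\alpha_\eta$. Take all concepts that equal $+1$ outside $A$. The weak learner predicts $+1$ outside $A$, and on $A$ predicts a constant chosen by a fair coin. Its expected correlation is $\mu(X\setminus A)\ge\eta$. If the target is chosen uniformly from the class, any learner errs with probability $1/2$ on a point of $A$ that it has not seen. A fresh point has been seen with probability at most $N\beta$.

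For (b), let $X=\{\pm1\}^n$, and under $D$ let the coordinates be independent with mean $\Delta$. The concepts are the $n$ coordinates. Put $\gamma=\Delta^2/8$ and
$$R=\{\mu:\ \mathbf E_\mu x_i\ge\gamma\text{ for every }i\}.$$
Then $D\in R$, and the constant hypothesis $+1$ is a $(0,\gamma)$-weak learner.

A blocked set $A$ supports no member of $R$. By the minimax theorem, there are weights $\lambda_i\ge0$ summing to $1$ such that $S(x)=\sum_i\lambda_ix_i<\gamma$ throughout $A$. So it suffices to show that $D\{S<\gamma\}\le3/4$.

If every $\lambda_i<\gamma$, then $S$ has mean $\Delta$ and variance at most $\gamma$. Chebyshev's inequality gives
$$D\{S<\gamma\}\le\gamma/(\Delta-\gamma)^2<3/4.$$
Otherwise some $\lambda_i\ge\gamma$. Replacing $D$ by the uniform distribution can only increase the probability of $S<\gamma$. Under the uniform distribution, flipping $x_i$ changes $S$ by at least $2\gamma$, so $\Pr[|S|<\gamma]\le1/2$. By symmetry,
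$$\Pr[S<\gamma]=\tfrac12+\tfrac12\Pr[|S|<\gamma]\le\tfrac34.$$

Now choose the target coordinate uniformly. Given $N$ examples, the target is uniform on the set $J$ of coordinates consistent with them. As $n\to\infty$ with $N$ fixed, $|J|\to\infty$ in probability. On a fresh point, the best prediction errs with probability equal to the minority fraction among the coordinates in $J$. This fraction tends to $(1-\Delta)/2$, which exceeds $\frac12-\Delta$. ♠

Letting $\Delta\to0$ shows that $2/3$ cannot be lowered in Theorem 1. Nor can $1/2$ be raised in Theorem 2(a). To see this, fix $A\ne X$ and take $R=\{\mu:\mu(X\setminus A)\ge\eta\}$. Then $\alpha_\eta=D(A)$. Every distribution on $X\setminus A$ is permitted, so ordinary boosting works outside $A$, and the better constant errs on at most half of $A$. Thus restrictions give a continuum of achievable accuracies.

We now turn to efficient learning. Let $X=\{0,1\}^k$, let $R=(R_k)$ be a sequence of restrictions, and let $\mathcal D=(\mathcal D_k)$ be a sequence of families of target distributions. The case considered by Kearns is $\mathcal D=R$.

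Concepts and hypotheses are circuits of size polynomial in $k$. *Efficient* learners are randomized circuit families of polynomial size, and an efficient weak learner must also have $1/\gamma$ polynomial. A class is *strongly learnable under $\mathcal D$* if, for every polynomial $p$, some efficient learner has expected error at most $1/p(k)$ for every concept and every $D\in\mathcal D_k$. We say that *boosting holds from $R$ to $\mathcal D$* if every class with an efficient weak learner under $R$ is strongly learnable under $\mathcal D$.

Cryptographic assumptions are against polynomial-size circuits. We use the following result of [GGM86, HILL99]. If one-way functions exist, there are polynomial-size *pseudorandom functions*, which no polynomial-size oracle circuit distinguishes from random functions with non-negligible advantage.

Call $R$ *permissive for $\mathcal D$* if for every polynomial $p$ there is a polynomial $q$ with the following property. For all large $k$, every $D\in\mathcal D_k$, and every $1/p(k)$-blocked set $A$ that has a circuit of size $p(k)$,
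$$D\{x\in A:\ D(x)\le1/q(k)\}\le1/p(k). \tag{3}$$
The polynomial $q$ serves only to discount heavy points.

The positive half of the next theorem shows that the weak learner works on distributions where it was never promised to work. The step from many distinguishers to a single set follows the minimax arguments of [BSW03, RTTV08], and the filter is Impagliazzo's [I95]. The negative half generalizes the construction in [K88].

**Theorem 3.**

(a) If each $R_k$ is convex and $R$ is permissive for $\mathcal D$, then boosting holds from $R$ to $\mathcal D$. The booster memorizes one sample and calls the weak learner as a black box on filtered examples.

(b) If one-way functions exist and $R$ is not permissive for $\mathcal D$, then boosting fails from $R$ to $\mathcal D$.

**Proof:** For (a), let $W$ be an efficient $(m,\gamma)$-weak learner, and let $\epsilon$ be inverse polynomial. Put
$$\kappa=\frac{\gamma}{2(m+1)},\qquad L=\frac2\epsilon .$$
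We choose a polynomial $p$ below and take $q$ from (3). Fix $c$ and $D$, and call a point *light* if $D(x)\le1/q(k)$.

*We claim that $W$ has expected correlation at least $\gamma/2$ under every $\nu\le LD$ that is supported on light points.* Suppose this fails for $\nu$.

Let $\Phi$ be the set of functions $X\to\{\pm1\}$ obtained as follows. Regard $c(x_0)h(x_0)$ as a function of the test point $x_0$, the training points $x_1,\dots,x_m$ and the coins of $W$. Then fix the coins and all but one of the points. Members of $\Phi$ have circuits of a fixed polynomial size.

For any $\mu\in R_k$, change the distribution of the $m+1$ points from $\mu$ to $\nu$, one point at a time. The expected correlation falls by more than $\gamma/2$ in all. Averaging over the other points and the coins at the largest step gives $\phi\in\Phi$ with
$$\mathbf E_\mu\phi-\mathbf E_\nu\phi\ge\kappa .$$
Since $R_k$ is convex, the minimax theorem gives one mixture $\bar\phi$ of members of $\Phi$ that satisfies this inequality for all $\mu\in R_k$.

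By Hoeffding's inequality and a union bound over $X$, some average $\psi$ of $O(k/\kappa^2)$ members of $\Phi$ is within $\kappa/8$ of $\bar\phi$ everywhere. With $a=\mathbf E_\nu\psi$, we get
$$\mathbf E_\mu\psi\ge a+3\kappa/4\qquad\text{for all }\mu\in R_k. \tag{4}$$

Let $A=\{x:\psi(x)\le a+\kappa/4\}$. This set has a circuit of polynomial size, with a bound that does not depend on $\nu$ or $q$. Since $|\psi|\le1$,
$$\mathbf E_\mu\psi\le a+\kappa/4+2\mu(X\setminus A),$$
so (4) shows that $A$ is $\kappa/4$-blocked. On the other hand,
$$a\ge-\nu(A)+(1-\nu(A))(a+\kappa/4),$$
which gives $\nu(A)\ge\kappa/12$. The light points of $A$ therefore have probability at least $\kappa/(12L)$ under $D$. Choosing $p$ to exceed both $12L/\kappa$ and the circuit size of $A$ contradicts (3). This proves the claim.

The booster first stores a sample $S$ of $\lceil q\ln(2q/\epsilon)\rceil$ examples. With probability at least $1-\epsilon/2$, every point outside $S$ is light. Put
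$$\rho=\epsilon\gamma/16,\qquad w_0(z)=\min\{1,\max\{0,1-\rho z\}\}.$$
The booster maintains a sum $F$ of hypotheses, initially $0$. It uses the filter $w(x)=w_0(c(x)F(x))$ outside $S$, and $w(x)=0$ on $S$.

In each round the booster estimates $\mathbf E_Dw$ to within $\epsilon/4$, and stops if the estimate is below $3\epsilon/4$. Otherwise $\mathbf E_Dw\ge\epsilon/2$, so the filtered distribution $\nu=wD/\mathbf E_Dw$ satisfies the conditions of the claim. By repeating $W$ and testing, the booster finds $h$ with $\mathbf E_\nu[ch]\ge\gamma/8$, and adds $h$ to $F$.

To bound the number of rounds, let $G(z)=\int_z^\infty w_0(u)\,du$. Since $w_0$ is $\rho$-Lipschitz,
$$G(z+u)\le G(z)-u\,w_0(z)+\rho/2\qquad\text{for }u=\pm1.$$
The nonnegative potential $\sum_{x\notin S}D(x)G(c(x)F(x))$ starts at no more than $1/(2\rho)$. Each round lowers it by at least $\epsilon\gamma/16-\rho/2=\epsilon\gamma/32$. So there are at most $256/(\epsilon\gamma)^2$ rounds. Polynomially many examples make all the estimates and calls succeed with probability at least $1-\epsilon/2$.

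The final hypothesis uses the stored labels on $S$ and the sign of $F$ elsewhere. Every misclassified point has $w=1$, so the error is at most $\mathbf E_Dw<\epsilon$. Counting the failure probability, the expected error is at most $2\epsilon$. This proves (a).

For (b), fix a polynomial $p$ for which no $q$ works. Choose lengths $k_1<k_2<\cdots$, together with distributions $D_j$ and sets $A_j$, that violate (3) at length $k_j$ with $q(k)=k^j$. At length $k_j$, take the concepts that equal a pseudorandom function on $A_j$ and equal $+1$ elsewhere. At other lengths, take only the constant concept $+1$. The weak learner from Theorem 2(a) is efficient and has correlation at least $1/p$.

Suppose an efficient learner using $N$ examples had expected error at most $1/(4p)$. Replace the pseudorandom function by a random one. Under $D_j$, the expected error becomes at least
$$\frac1{2p}\left(1-\frac{N}{k_j^{\,j}}\right),$$
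which is at least $1/(3p)$ for large $j$. By averaging, we can fix the $N+1$ points and the learner's coins while keeping this gap of $1/(12p)$. The result is a polynomial-size oracle circuit that breaks the pseudorandom function at infinitely many lengths. ♠

Kearns records the objection that a proof of boosting might never alter the distribution, or never call the weak learner at all. For convex restrictions, and assuming one-way functions, Theorem 3 shows that such methods cannot widen the set of restrictions under which boosting holds. Whenever boosting is possible, memorizing and filtering accomplish it.

Part (a) does need convexity. Let $R=\mathcal D$ consist of the uniform distribution and all point masses. No nonempty set is blocked, so $R$ is permissive. Take the class from part (b), with $A$ a half-cube. It is weakly learnable under $R$, by also remembering one example, but it is not strongly learnable under the uniform distribution.

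Part (b) does not use convexity, and it rules out every restriction that demands high entropy.

**Theorem 4.** Assume one-way functions exist. Suppose every distribution in $R_k$ gives every point probability at most $\beta(k)$, where $\beta$ is negligible. Then boosting fails from $R$ to $R$.

**Proof:** Consider the subcubes obtained by fixing a prefix of the input. Among those that are not $1/4$-blocked, choose one with the longest prefix. One exists because the whole cube is not blocked. Some $\mu\in R_k$ gives this subcube weight greater than $3/4$, so for large $k$ it is not a single point.

One of its two halves has $\mu$-weight greater than $3/8$. That half is $1/4$-blocked by our choice, and it has a circuit of size $O(k)$. For any polynomial $q$ and large $k$, all points are light. Thus (3) fails with $D=\mu$, and Theorem 3(b) applies. ♠

Theorems 1 and 3 differ quantitatively. With unlimited time, the error is at most a constant multiple of $\alpha$. The efficient booster reaches error $\epsilon$ only once blocked sets have probability below about $\epsilon\gamma/m$. Our last theorem shows that a gap of this kind is unavoidable.

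The assumption $\mathrm{LPN}_\tau$ (learning parities with noise) says that polynomially many pairs $(x,\langle s,x\rangle\oplus e)$ are indistinguishable from uniform by polynomial-size circuits. Here the secret $s$ and each $x$ are uniform in $\mathbb F_2^k$, and each $e$ is independently $1$ with probability $\tau$. This assumption implies one-way functions [BFKL93]. The weak learner below uses the span method of [HSW92].

**Theorem 5.** Let $0<a<1$ be a constant, let $\tau\le a^4/16$ be a constant power of two, and assume $\mathrm{LPN}_\tau$. Let $D$ be uniform on $\{0,1\}^k$. There are convex restrictions $R_k$ containing $D$, and a class $C$, such that for all large $k$:

1. $\alpha_\eta\le a$ for every $\eta>0$;
2. $C$ has an efficient weak learner under $R$;
3. every efficient learner has expected error greater than $1/5$ under $D$ on some concept of $C$.

**Proof:** Let $e_z:\{0,1\}^k\to\{0,1\}$ be the conjunction of $\log_2(1/\tau)$ independent pseudorandom functions, with combined key $z$. Call $z$ *regular* if $e_z$ equals $1$ on at most a $2\tau$ fraction of points. All but an $o(1)$ fraction of keys are regular, since otherwise sampling would distinguish these functions from random ones.

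For nonzero $t\in\mathbb F_2^k$, let $U_t=\{x:\langle t,x\rangle=0\}$. A triple $(t,s,z)$ defines the concept
$$c(x)=\begin{cases}(-1)^{\langle s,x\rangle+e_z(x)}&\text{if }x\in U_t,\\ +1&\text{otherwise.}\end{cases}$$
For each $t$ we will select one vector $s_t$ and one regular key $z_t$. The resulting concepts $c_t$ form $C$. Put $B_t=\{x\in U_t:e_{z_t}(x)=1\}$, and define
$$R_k=\{\mu:\ \mu(B_t)\le8\,\mu(X\setminus U_t)\text{ for all }t\ne0\}.$$
This set is convex and contains $D$. Properties 1 and 2 hold for every selection.

*Property 1.* We show that every set $A$ with $D(A)\ge a$ supports a member of $R_k$. Start with $A'=A$ and the subspace $V=\{0\}$. While some $t\notin V$ has more than $3/4$ of $A'$ inside $U_t$, replace $A'$ by $A'\cap U_t$ and replace $V$ by the span of $V$ and $t$.

After $r$ steps, $A'$ lies in a subspace of codimension $r$, so
$$a(3/4)^r\le D(A')\le2^{-r}.$$
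Hence $(3/2)^r\le1/a$, and so $(8/3)^r\le a^{-3}$. When the process stops, delete from $A'$ the sets $B_t$ for all nonzero $t\in V$. The deleted probability is at most
$$2^{r+1}\tau\le a(3/4)^r/8\le D(A')/8 .$$
Let $\mu$ be uniform on what remains. For nonzero $t\in V$ we have $\mu(B_t)=0$. For $t\notin V$ we have $\mu(X\setminus U_t)\ge\frac14-\frac18=\frac18$. In both cases the constraint for $t$ holds, so $\mu\in R_k$.

*Property 2.* Choose $m_0=O(k)$ so that, under any distribution and with probability at least $9/10$, every parity agreeing with a given parity on $m_0$ random points is within error $1/10$ of it. A union bound over the $2^k$ parities gives such an $m_0$. Put $\theta=1/(90m_0)$, and let the target be $c_t$ and the distribution $\mu\in R_k$.

Suppose $\mu(X\setminus U_t)\ge\theta$. Take polynomially many examples, and let $\Lambda$ be the span of the negative ones. Then $\Lambda\subseteq U_t$. By a union bound over the at most $2^{k^2}$ subspaces, with high probability the negative points outside $\Lambda$ have weight at most $\theta/4$. Predicting $+1$ outside $\Lambda$ and the better constant inside it gives correlation at least $3\theta/4$.

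Suppose instead that $\mu(X\setminus U_t)<\theta$. Then $\mu(B_t)<8\theta$, so $c_t$ agrees with the parity $(-1)^{\langle s_t,x\rangle}$ outside a set of weight at most $9\theta$. With probability at least $9/10$, a sample of $m_0$ examples misses that set. With probability at least $4/5$, Gaussian elimination therefore finds a parity with error at most $1/10+9\theta\le1/5$.

Repeating both procedures and testing their candidates gives an efficient weak learner with correlation at least $\theta/2$.

*Property 3.* Say that a learner *succeeds* on a concept if its expected error under $D$ is at most $1/5$. Run an efficient learner on a uniformly random triple. We may replace $e_z$ by independent noise of rate $\tau$, since it is pseudorandom and repeated points have negligible probability. Applying $\mathrm{LPN}_\tau$ on the $(k-1)$-dimensional space $U_t$, we may then replace all labels in $U_t$ by fair coins, including the label of the test point. So the learner's average error is at least $\frac14-o(1)$.

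It follows that the learner succeeds on at most a $\frac{15}{16}+o(1)$ fraction of triples. For large $k$, it succeeds on at most a $\frac{19}{20}$ fraction of the triples with regular keys.

Select the pairs $(s_t,z_t)$ independently and uniformly, with $z_t$ regular. Fix a circuit that succeeds on at most a $19/20$ fraction of the triples with regular keys. By the inequality of arithmetic and geometric means, it succeeds on every $c_t$ with probability at most $(19/20)^{2^k-1}$. There are only $2^{O(k2^{k/2})}$ circuits of size at most $2^{k/2}$. For large $k$, one selection therefore defeats all such circuits at once, and hence defeats every efficient learner. ♠

We close with three questions. First, is there a useful criterion for restrictions that are not convex? Second, when $\alpha$ is not negligible, what determines the error that efficient boosting can reach? Theorem 5 shows that $\alpha$ alone does not. Third, Theorem 4 concerns boosting for all classes at once and leaves particular classes open. For example, does weak learning of DNF formulae from uniform random examples imply strong learning?
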